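\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\meas}{meas}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Robust Predictor-Feedback Stabilization of a Class of Linear Switched Systems with Input Delay and Non-Unique Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compensate an arbitrarily long input delay in linear systems with state-dependent switching whose solutions may slide, exhibit Zeno behavior, or branch. Suppose that one input direction is shared by all modes and that the switching surfaces are algebraic and non-degenerate in that direction. The latter holds for every semialgebraic partition and almost every direction. We prove that the delayed plant is then robustly exponentially stabilizable if and only if the delay-free plant is exponentially stabilizable in the presence of switching errors, and that the supremal decay rate does not depend on the delay. The controller is a periodic predictor feedback that crosses the switching surfaces by short pulses. It gives input-to-state stability with respect to disturbances, measurement noise, and hysteresis, and it tolerates small parameter errors and small, arbitrarily fast delay variations. Two counterexamples, valid for all causal controllers, show that neither structural hypothesis can be dropped. For general input matrices we give sufficient conditions, whose nominal version is weaker than the assumptions of Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri.
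\end{abstract}

\section{Introduction}

A vehicle that alternates between throttle and brake, an epidemic model with threshold-triggered measures, and a network with a state-dependent scheduling protocol all change dynamics when the state crosses a surface. Each of them also responds to commands with a lag; see \cite{KBB} and the references therein. The usual remedy for a long lag is to feed back a prediction of the state. A switched vector field, however, is generally discontinuous, so the present state and the stored input need not determine the future state.

Predictor feedback is well developed for linear systems \cite{MO}, \cite{Artstein} and for locally Lipschitz nonlinear systems \cite{Krstic}, including sampled implementations \cite{KK12} and robustness to delay perturbations \cite{BK}. For time-dependent switching, the averaged predictors of \cite{KB} apply when the modes are close to each other. The work closest to ours is \cite{KBB}, where Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri construct an exact predictor for state-dependent switching. Their Theorem~3.1 gives exponential stability of the unperturbed loop under two assumptions. The first requires unique, non-Zeno Carath\'eodory solutions, both for the nominal closed loop and for the plant under \emph{every} locally square-integrable input. The second requires multiple quadratic Lyapunov functions that agree on the switching surfaces. Uniqueness is a real restriction even with two modes \cite{TC}. We show in Section~\ref{sec:ex} that the first assumption fails for the example of \cite{KBB}, and that the two assumptions together do not imply that any controller is robust to small disturbances.

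Our main result, Theorem~\ref{thm:equiv}, removes both assumptions for plants with a mode-independent input direction and non-degenerate algebraic switching surfaces. It replaces them by a necessary and sufficient condition on the delay-free plant, and it strengthens the conclusion to robust exponential input-to-state stability. The idea is that the controller can create the predictability it needs. It first drives the state into a single region, where a linear predictor is valid. It then imitates a delay-free stabilizer, while keeping the state away from the switching surfaces except during short pulses. Theorem~\ref{thm:general} isolates what these two steps require for an arbitrary partition and arbitrary input matrices. It yields the estimate of \cite[Theorem~3.1]{KBB} under weaker hypotheses, and it covers the example of that paper. Our control law differs from the one in \cite{KBB}, and we do not claim that the latter is robust.

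Several ingredients have precedents. Alternating open-loop action with idle intervals comes from act-and-wait and intermittent control \cite{Insperger}, \cite{GW}. Fast inputs are used to regularize discontinuities in the theory of dither \cite{Dither}, and subtracting the motion along the input direction is standard in impulsive control \cite{BR}. The compactness and covering arguments that we use for conic partitions are classical \cite{Filippov}, \cite{AB}. To our knowledge, the equivalence and the pulse construction that proves it are new.

Section~\ref{sec:problem} describes the plant and the control law. Section~\ref{sec:stab} states and proves the stability results. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation and Control Design}\label{sec:problem}

\subsection{Switched Linear Systems With Input Delay and Perturbations}

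The nominal plant is
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(X(t))}X(t)+B_{\sigma(X(t))}U(t-D),
\end{equation}
with $X\in\R^n$, $U\in\R^m$, and $D>0$. The nonempty Borel sets $\Omega_1,\dots,\Omega_p$ partition $\R^n$, and $\sigma=i$ on $\Omega_i$. The partition is \emph{conic} if $\sigma(rx)=\sigma(x)$ for all $r>0$. We use Euclidean norms and set $L=1+\max_i\max\{|A_i|,|B_i|\}$. For $r\ge0$ let
\begin{equation}
F_r(x,v)=\co\{A_{\sigma(y)}x+B_{\sigma(y)}v:\ |y-x|\le r\}.
\end{equation}
Under an input $v$, Carath\'eodory solutions are the absolutely continuous solutions of $\dot x\in F_0(x,v)$. Krasovskii solutions are those of $\dot x\in\co\{A_ix+B_iv: x\in\overline{\Omega}_i\}$. The latter exist for all positive times, for every locally integrable $v$, and they include all Carath\'eodory and Filippov solutions \cite{Filippov}.

The \emph{perturbed plant} with margin $\delta\in[0,\min\{1,D\}]$ and measurement $Y$ is
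\begin{equation}\label{pert}
\begin{gathered}
\dist\big(\dot X(t),F_{r(t)}(X(t),V(t))\big)\le r(t)\ \text{ a.e.},\qquad r(t)=\delta\big(|X(t)|+|V(t)|\big)+d(t),\\
V(t)=U(t-\tilde D(t)),\qquad |\tilde D(t)-D|\le\delta,\qquad |Y(t)-X(t)|\le\delta|X(t)|+d(t).
\end{gathered}
\end{equation}
Here $\tilde D$ and $d\ge0$ are measurable and unknown, and $d$ is locally bounded. For $\delta=0$ and $d=0$ this is \eqref{plant} with $Y=X$. For $\delta>0$ it covers all Krasovskii solutions, errors of size $\delta$ in $A_i$, $B_i$, and the delay, as well as additive disturbances, noise, and hysteresis of size $d$. The initial history $U_0$ is a Borel function on $[-D-\delta,0)$. Let $V_0(t)=V(t)$ if $t<\tilde D(t)$, and $V_0(t)=0$ otherwise. We assume that
\[
\Gamma_0=|X(0)|+\|U_0\|_{L^2[-D,0]}+\|V_0\|_{L^2}
\]
is finite. The last two terms coincide when $\tilde D\equiv D$.

\begin{definition}
A \emph{causal controller} computes $U(t)$ from $U_0$ and $Y|_{[0,t]}$, and produces a locally square-integrable $U$ whenever $Y$ is continuous. It \emph{robustly stabilizes \eqref{plant} at rate} $\xi>0$ if there are $\delta,\rho>0$ such that every closed-loop solution of \eqref{pert} satisfies
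\begin{equation}\label{ISS}
|X(t)|+\Big(\int_{t-D}^t|U(\theta)|^2d\theta\Big)^{1/2}\le\rho\, e^{-\xi t}\Gamma_0+\rho\sup_{0\le s\le t}e^{-\xi(t-s)}d(s),\qquad t\ge0 .
\end{equation}
It \emph{nominally stabilizes \eqref{plant} at rate} $\xi$ if, for some $\rho$, this holds when $\delta=0$ and $d=0$.
\end{definition}

Nominal stabilization is the conclusion of \cite[Theorem~3.1]{KBB}. The property of the delay-free plant that will characterize robust stabilization is the following. A \emph{mode signal} is a right-continuous map $\iota:[0,\infty)\to\{1,\dots,p\}$ with finitely many jumps on bounded intervals.

\begin{definition}\label{def:free}
The delay-free plant is \emph{stabilizable with switching errors at rate} $\lambda>0$ if there are $C_0\ge1$, a nondecreasing $g:[0,\infty)\to[1,\infty)$, and, for each $z_0$, a map from mode signals $\iota$ to inputs $u\in L^2_{\rm loc}$, with two properties. First, $u|_{[0,t)}$ depends only on $\iota|_{[0,t)}$. Second, the solution of $\dot z=A_{\iota(t)}z+B_{\iota(t)}u$, $z(0)=z_0$, satisfies
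\begin{equation}\label{free}
|z(t)|\le C_0e^{-\lambda t}|z_0|+g(t)E(t),\qquad \|u\|_{L^2[0,t]}\le g(t)\big(|z_0|+E(t)\big),
\end{equation}
where $E(t)=\sup_{0\le s<t}\dist(z(s),\Omega_{\iota(s)})$ and $E(0)=0$.
\end{definition}

Corollary~\ref{cor:gains} gives two tests for this property. The class of plants in our main result is specified next.

\begin{assumption}\label{as:G}
(a) There are $u_*\in\R^m$, a unit vector $b\in\R^n$, and numbers $\beta_i>0$ such that $B_iu_*=\beta_ib$ for all $i$.

(b) The boundaries of the sets $\Omega_i$ lie in the zero set $Z$ of a nonzero polynomial $\varphi$, whose nonzero homogeneous parts of lowest and highest degree satisfy $\varphi_{\rm low}(b)\,\varphi_{\rm top}(b)\ne0$.
\end{assumption}

\begin{remark}
For a single input, (a) allows the input gain to switch, but not the input direction. If the regions are semialgebraic, (b) holds for almost every $b$, with $\varphi$ the product of the nonzero polynomials that define them. For switching hyperplanes with normals $c_j$, it suffices that $c_j^\top b\neq0$. For rules that compare quadratic forms $x^\top P_ix$, it suffices that $b^\top(P_i-P_j)b\ne0$ for $i\ne j$. The partition need not be conic. The matrices $A_i$ are unrestricted, so sliding, Zeno behavior, and non-uniqueness may all occur. We write $\beta_-=\min_i\beta_i$ and $\beta_+=\max_i\beta_i$.
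\end{remark}

\subsection{Predictor-Feedback Control Design}

We describe the design for a general plant \eqref{plant}. For $\eta\ge0$, an \emph{$\eta$-solution} on $[0,T]$, from $x_0$ and under $v$, is an absolutely continuous $x$ such that $|x(0)-x_0|\le\eta$ and $\dist(\dot x,F_\eta(x,v))$ is bounded a.e.\ by a function with integral at most $\eta$. By measurable selection, it satisfies
\begin{equation}\label{weights}
\dot x=\sum_i\mu_i(t)(A_ix+B_iv)+w(t),\qquad \int_0^T|w|\,dt\le\eta,
\end{equation}
with measurable weights $\mu_i\ge0$ that sum to one and vanish when $\dist(x(t),\Omega_i)>\eta$. Gronwall's inequality gives
\begin{equation}\label{gron}
|x(t)|\le e^{Lt}\Big(|x(0)|+L\int_0^t|v|\,ds+\eta\Big).
\end{equation}
We denote by $\Var v$ the total variation of $v$ after extension by zero to $\R$. Thus $\sup|v|\le\Var v$.

The law uses two families of open-loop inputs, indexed by a scale $R$. In the setting of Theorem~\ref{thm:equiv}, both will be constructed.

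\begin{assumption}[holding inputs]\label{as:H}
There are $\Lambda_1\ge0$ and, for each $R>0$, an input $h_R$ on $[0,D+1)$ with $\Var h_R\le\Lambda_1R$ and a map $\Pi_R:\R^n\to\R^n$, with the following property. For every $\eps>0$ there is $\eta>0$, independent of $R$, such that every $\eta R$-solution under $h_R$ from a point $x_0$ with $|x_0|\le R$ satisfies
\[
|\Pi_R(y)-x(D+1)|\le\eps R\qquad\text{whenever } |y-x(1)|\le\eta R .
\]
\end{assumption}

\begin{assumption}[steering inputs of rate $\lambda$]\label{as:S}
There is $C\ge1$ such that for every $T>0$ there are $\Lambda_2,\eta>0$ with the following property. For all $R>0$ and $|x_0|\le R$ there is an input $v_{R,x_0}$ on $[0,T)$, with $\Var v_{R,x_0}\le\Lambda_2R$, under which every $\eta R$-solution from $x_0$ satisfies $|x(T)|\le Ce^{-\lambda T}R$.
\end{assumption}

The \emph{nominal versions} of these two assumptions are obtained by setting $\eta=\eps=0$ and replacing $\Var$ by the supremum norm. They concern Carath\'eodory solutions only.

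Given $\xi\in(0,\lambda)$, set $c_0=4e^{LD}$ and $M=e^{L(D+1)}(2+L(D+1)\Lambda_1)$. Choose $T$ so large that
\begin{equation}\label{T}
3c_0e^{L}CMe^{-\lambda T}\le e^{-\xi\tau},\qquad \tau=T+2D+2 .
\end{equation}
With $t_k=k\tau$ for $k=0,1,\dots$, the control law is
\begin{equation}\label{law}
U(t_k+\theta)=\begin{cases}
h_{R_k}(\theta), & 0\le\theta<D+1,\\
v_{MR_k,\hat X_k}(\theta-D-1), & D+1\le\theta<D+1+T,\\
0,& D+1+T\le\theta<\tau .
\end{cases}
\end{equation}
Here $R_k=c_0|Y(t_k)|$, and $\hat X_k$ is the projection of $\Pi_{R_k}(Y(t_k+D+1))$ onto the ball $\{|x|\le MR_k\}$. If $R_k=0$, then $U=0$ during the whole period. The predictor state $\hat X_k$ is available at time $t_k+D+1$ and estimates the state $D$ time units later. Only two measurements per period are used. For $\delta>0$, closed-loop solutions exist for all times, since Krasovskii solutions can be concatenated from one measurement instant to the next.

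\section{Stability Analysis}\label{sec:stab}

We begin with the statements. All rates are positive.

\begin{theorem}\label{thm:equiv}
Let Assumption~\ref{as:G} hold and let $\lambda_0\in(0,\infty]$. The following are equivalent.
\begin{enumerate}
\item[(i)] The delay-free plant is stabilizable with switching errors at every rate $\lambda<\lambda_0$.
\item[(ii)] For some $D>0$ and every $\xi<\lambda_0$, some causal controller robustly stabilizes \eqref{plant} at rate $\xi$.
\item[(iii)] For every $D>0$ and every $\xi<\lambda_0$, a law of the form \eqref{law} robustly stabilizes \eqref{plant} at rate $\xi$.
\end{enumerate}
In (iii), $\Pi_R$ can be taken to be the linear predictor of a single mode, and the steering inputs can be taken piecewise constant.
\end{theorem}

The next theorem places no structural restriction on the partition or on the matrices $B_i$.

\begin{theorem}\label{thm:general}
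Let $D>0$ and $\xi<\lambda$. Under Assumptions~\ref{as:H} and~\ref{as:S}, the law \eqref{law} robustly stabilizes \eqref{plant} at rate $\xi$. Under their nominal versions, it nominally stabilizes \eqref{plant} at rate $\xi$.
\end{theorem}

\begin{corollary}\label{cor:gains}
Let Assumption~\ref{as:G} hold, let $0<\lambda_0<\infty$, and let $H_i=A_i+B_iK_i$ for some gains $K_i$. Each of the following implies statements (i)--(iii) of Theorem~\ref{thm:equiv}.
\begin{enumerate}
\item[(a)] There is $P=P^\top>0$ with $x^\top(H_i^\top P+PH_i+2\lambda_0P)x\le0$ for all $i$ and $x\in\Omega_i$.
\item[(b)] The partition is conic and, for some $C$, all solutions of $\dot z\in\co\{H_iz:z\in\overline\Omega_i\}$ satisfy $|z(t)|\le Ce^{-\lambda_0t}|z(0)|$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:general}
Let the matrices $B_i$ be arbitrary, and let $D>0$, $C\ge1$, and $\xi<\lambda$.
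\begin{enumerate}
\item[(a)] Suppose that, under zero input, each initial state has a unique forward Carath\'eodory solution. Suppose also that each $x_0$ admits an input with $|v|\le C|x_0|$ under which all Carath\'eodory solutions from $x_0$ satisfy $|x(t)|\le Ce^{-\lambda t}|x_0|$. Then a law \eqref{law} nominally stabilizes \eqref{plant} at rate $\xi$.
\item[(b)] Suppose that the partition is conic and that, under zero input, Krasovskii solutions are forward unique. Suppose also that each $x_0$ admits a locally integrable input under which all Krasovskii solutions from $x_0$ satisfy $|x(t)|\le Ce^{-\lambda t}|x_0|$. Then a law \eqref{law} robustly stabilizes \eqref{plant} at rate $\xi$.
\end{enumerate}
\end{corollary}

\begin{remark}
Assumptions 2.1 and 2.2 of \cite{KBB} imply the hypotheses of Corollary~\ref{cor:general}(a), as well as existence and uniqueness of the closed-loop solution. Indeed, take $v=K_{\sigma(x)}x$ along the nominal closed-loop solution $x$ from $x_0$. By the first assumption, $x$ is the only solution under $v$. By the second, $x^\top P_{\sigma(x)}x$ is continuous along $x$, is comparable to $|x|^2$, and in mode $i$ is at most $\bar\beta_i|x|^2$ with derivative at most $-x^\top Q_ix$, where $\bar\beta_i>0$ and $Q_i>0$. Thus one can take $\lambda=\min_i\lambda_{\min}(Q_i)/(2\bar\beta_i)$. We obtain every rate below $\lambda$, whereas the rate proved in \cite{KBB} is $\frac12\min\{\lambda,1\}$.
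\end{remark}

The proofs use six lemmas. The first two analyze one period of \eqref{law} under Assumptions~\ref{as:H} and~\ref{as:S}. The next three construct the holding and steering inputs, and the last one serves the corollaries.

\begin{lemma}[growth over one period]\label{lem:growth}
There is $c_1$, independent of $\delta$, such that every solution of \eqref{pert}, \eqref{law} satisfies, for $k\ge1$ and $t\in[t_k,t_{k+1})$,
\begin{gather}
|X(t)|+|U(t)|+|V(t)|\le c_1\Big(|X(t_k)|+\sup_{[t_k,t]}d\Big),\label{crude}\\
\int_{t_k}^{t_{k+1}}|V(s)-U(s-D)|\,ds\le c_1\delta R_k.\label{shift}
\end{gather}
For $t\in[0,\tau)$ we have $|X(t)|+|U(t)|\le c_1(\Gamma_0+\sup_{[0,t]}d)$.
\end{lemma}

\begin{proof}
Let $U^k$ equal $U$ on $[t_k,t_{k+1})$ and zero elsewhere. Then
\[
\sup|U^k|\le\Var U^k\le(\Lambda_1+M\Lambda_2)R_k,\qquad R_k\le c_0\big(2|X(t_k)|+d(t_k)\big).
\]
For $k\ge1$, $U$ vanishes on $[t_k-D-1,t_k)$, so $V(t)=U^k(t-\tilde D(t))$ and $U(t-D)=U^k(t-D)$ during the period. For $k=0$, the term $V_0$ is added to $V$. Since $|\dot X|\le(L+1)(|X|+|V|)+d$, Gronwall's inequality gives both pointwise bounds. Let $W(s)$ be the variation of $U^k$ on $(-\infty,s]$. The integrand in \eqref{shift} is at most $W(s-D+\delta)-W(s-D-\delta)$, whose integral over $\R$ is $2\delta\Var U^k$.
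\end{proof}

\begin{lemma}[contraction over one period]\label{lem:contr}
Let $a_k=|X(t_k)|$ and $d_k=\sup_{[t_k,t_{k+1}]}d$. For small enough $\delta>0$, every solution of \eqref{pert}, \eqref{law} satisfies $a_{k+1}\le e^{-\xi\tau}a_k$ whenever $k\ge1$ and $d_k\le\delta a_k$.
\end{lemma}

\begin{proof}
If $a_k=0$, use \eqref{crude}. Otherwise write $R=R_k$ and take $\delta\le1/4$. Then $|Y(t_k)-X(t_k)|\le a_k/2$, so $c_0a_k/2\le R\le3c_0a_k/2$. By Lemma~\ref{lem:growth} there is $c_2$, independent of $\delta$, such that during the period each of
\[
r(t),\qquad |Y(t)-X(t)|,\qquad \int_{t_k}^{t_{k+1}}\big(r(s)+L|V(s)-U(s-D)|\big)ds
\]
is at most $c_2\delta R$. Hence, on each subinterval of the period, $X$ is a $c_2\delta R$-solution under $U(\cdot-D)$. Let $\eta_2$ be the tolerance of Assumption~\ref{as:S} for $T$, and let $\eta_1$ be that of Assumption~\ref{as:H} for $\eps=\eta_2$. Choose $\delta$ so that
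\[
c_2\delta\le\min\{\eta_1,\ \eta_2,\ e^{-LD}/2,\ e^{-\lambda T}\}.
\]

On $[t_k,t_k+D)$ the input $U(\cdot-D)$ is zero, so \eqref{gron} gives $|X(t_k+D)|\le e^{LD}(a_k+c_2\delta R)\le R$.

From $t_k+D$ until $t'=t_k+2D+1$ the input is $h_R$. By \eqref{gron}, $|X(t')|\le MR$. By Assumption~\ref{as:H}, $|\Pi_R(Y(t_k+D+1))-X(t')|\le\eta_2R$. Projection onto a ball containing $X(t')$ does not increase this error, so $|\hat X_k-X(t')|\le\eta_2R$.

On $[t',t'+T]$, therefore, $X$ is an $\eta_2MR$-solution from $\hat X_k$ under $v_{MR,\hat X_k}$. Thus $|X(t'+T)|\le CMe^{-\lambda T}R$.

During the remaining unit of time the input is zero. Using \eqref{gron} and \eqref{T}, we obtain
\[
a_{k+1}\le2e^LCMe^{-\lambda T}R\le3c_0e^LCMe^{-\lambda T}a_k\le e^{-\xi\tau}a_k.\qedhere
\]
\end{proof}

Under Assumption~\ref{as:G}, $\sigma$ is locally constant outside the closed set $Z$. Consequently, if the closed ball of radius $\eta$ about $x(t)$ misses $Z$, then only the mode $\sigma(x(t))$ has positive weight in \eqref{weights}. We use this fact repeatedly.

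\begin{lemma}[geometry of the switching set]\label{lem:geom}
Let Assumption~\ref{as:G} hold.
\begin{enumerate}
\item[(a)] Every line parallel to $b$ meets $Z$ in finitely many points. For each $N>0$ there is a nondecreasing function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for all $R>0$ and $|x|\le N$,
\begin{equation}\label{thin}
\meas\{s\in[-N,N]:\ \dist(x+sb,R^{-1}Z)\le\eta\}\le\omega(\eta).
\end{equation}
\item[(b)] There are $\kappa\in(0,1)$ and $0<r_-<r_+$ such that the sets
\[
\mathcal K_-=\{sb+z:\ 0<s<r_-,\ |z|\le\kappa s\},\qquad \mathcal K_+=\{sb+z:\ s>r_+,\ |z|\le\kappa s\}
\]
miss $Z$. On each of them $\sigma$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0\le n_1$ be the degrees of $\varphi_{\rm low}$ and $\varphi_{\rm top}$. Put $\varphi^R(x)=\varphi(Rx)/\max\{R^{n_0},R^{n_1}\}$, whose zero set is $R^{-1}Z$. Its coefficients extend continuously to $R\in[0,\infty]$, with $\varphi^0=\varphi_{\rm low}$ and $\varphi^\infty=\varphi_{\rm top}$. The leading coefficient of $s\mapsto\varphi^R(x+sb)$ is a positive multiple of $\varphi_{\rm top}(b)$ if $R>0$, and is $\varphi_{\rm low}(b)$ if $R=0$. This polynomial therefore has finitely many zeros, for all $x$ and all $R\in[0,\infty]$.

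Let $\omega(\eta)$ be the supremum over $R$ and $x$ of the left side of \eqref{thin}. Suppose that it does not tend to zero. Then there are $\eta_\nu\to0$, $R_\nu\to R\in[0,\infty]$, and $x_\nu\to x$ for which the sets in \eqref{thin} have measure bounded away from zero. The points $s$ that belong to infinitely many of these sets form a set of positive measure. By continuity they all satisfy $\varphi^R(x+sb)=0$, a contradiction. This proves (a).

Choose $\kappa$ so that neither $\varphi^0$ nor $\varphi^\infty$ vanishes on the closed ball of radius $\kappa$ about $b$. The same then holds for $\varphi^s$ when $s$ is small or large. Hence $\mathcal K_\pm$ miss $Z$ for suitable $r_\pm$. These sets are convex, so $\sigma$ is constant on each.
\end{proof}

\begin{lemma}[holding the state in one region]\label{lem:hold}
Assumption~\ref{as:G} implies Assumption~\ref{as:H}, for every $D>0$.
\end{lemma}

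\begin{proof}
Choose $\gamma\ge1$ such that $e^{L(D+1)}(3e^{-\gamma}+L\beta_+/\gamma)\le\kappa\beta_-/4$. If $\beta_+e^{\gamma(D+1)}R<r_-$, put $S=R$ and $\mathcal K=\mathcal K_-$. Otherwise put $S=2\beta_+r_+e^{\gamma(D+1)}R/(\beta_-r_-)$ and $\mathcal K=\mathcal K_+$, so that $\beta_-S\ge2r_+$. In both cases $S\ge R$, and $S/R$ is bounded independently of $R$. With $j$ the mode on $\mathcal K$, define
\begin{equation}\label{pred}
h_R(t)=S\gamma e^{\gamma t}u_*,\qquad \Pi_R(y)=e^{A_jD}y+\int_1^{D+1}e^{A_j(D+1-\theta)}B_jh_R(\theta)\,d\theta .
\end{equation}
Then $\Var h_R\le2S\gamma e^{\gamma(D+1)}|u_*|$, which is of the required form.

Let $\eta\le\min\{1,\kappa\beta_-/2\}$, and let $x$ be an $\eta R$-solution from a point with $|x_0|\le R$. With the weights of \eqref{weights}, put
\[
\beta(t)=\sum_i\mu_i(t)\beta_i,\qquad s(t)=\int_0^t\beta(\theta)S\gamma e^{\gamma\theta}d\theta,\qquad z=x-sb .
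\]
We have $0\le s(t)\le\beta_+Se^{\gamma t}$, and for $t\ge1$ also $s(t)\ge\beta_-Se^{\gamma t}/2\ge\beta_-S$. Since $\dot z=\sum_i\mu_iA_i(z+sb)+w$ and $|z(0)|\le2R$, Gronwall's inequality gives, for $1\le t\le D+1$,
\[
|z(t)|\le e^{L(D+1)}\big(3R+L\beta_+Se^{\gamma t}/\gamma\big)\le\tfrac14\kappa\beta_-Se^{\gamma t}\le\tfrac12\kappa s(t).
\]
Also $\eta R\le\kappa s(t)/2$. By the choice of $S$, the closed ball of radius $\eta R$ about $x(t)$ thus lies in $\mathcal K$. Hence $\dot x=A_jx+B_jh_R+w$ on $[1,D+1]$. If $|y-x(1)|\le\eta R$, it follows that $|\Pi_R(y)-x(D+1)|\le2e^{LD}\eta R$, which is at most $\eps R$ for small $\eta$.
\end{proof}

The next lemma is the main step. It converts a delay-free feedback strategy into one open-loop input that works for all perturbed solutions.

\begin{lemma}[steering by pulses]\label{lem:steer}
Let Assumption~\ref{as:G} hold, and let the delay-free plant be stabilizable with switching errors at rate $\lambda$. Then Assumption~\ref{as:S} holds with the same $\lambda$, with $C=C_0+3$, and with piecewise constant inputs.
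\end{lemma}

\begin{proof}
Dividing states and inputs by $R$ replaces $\Omega_i$ and $Z$ by $R^{-1}\Omega_i$ and $R^{-1}Z$. It preserves \eqref{free}, and \eqref{thin} is uniform in $R$. We may therefore take $R=1$ and $|x_0|\le1$. No constant below depends on $R$ or $x_0$.

Fix $T$ and write $g=g(T)$. Set
\[
E_0=e^{-\lambda T}/g\le1,\qquad \eps=E_0e^{-LT}/3,\qquad N=C_0+3+2\beta_+/\beta_- .
\]
Let $\omega$ be given by Lemma~\ref{lem:geom} for this $N$. Choose $r_0\in(0,\eps]$, and then a step $\Delta=T/J$ with $J$ an integer, such that
\begin{equation}\label{step}
\omega(r_0)<2\eps,\qquad L\big(N\Delta+2g\sqrt\Delta\big)<r_0/2 .
\end{equation}

\emph{Step 1: a reference path that avoids $Z$.} We build a mode signal $\iota$ one step at a time. Let $(z,u)$ be the response to $\iota$ given by Definition~\ref{def:free}, with $z_0=x_0$. Its past is unaffected by later choices of $\iota$. By \eqref{free}, for $t\le T$,
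\begin{equation}\label{apriori}
E(t)\le E_0\quad\Longrightarrow\quad \sup_{[0,t]}|z|\le C_0+1\ \text{ and }\ \|u\|_{L^2[0,t]}\le2g .
\end{equation}
Put $q_0=x_0$ and $s_{-1}=0$. Suppose that, for some $j<J$, we have defined $\iota$ on $[0,j\Delta)$ and a point $q_j$ such that
\begin{equation}\label{ind}
E(j\Delta)\le E_0,\qquad e_j:=|q_j-z(j\Delta)|\le3\eps\big((1+L\Delta)^j-1\big).
\end{equation}
This holds for $j=0$, and it implies $e_j+3\eps\le E_0$ and $|q_j|+\eps\le C_0+2$. By \eqref{thin} and \eqref{step}, there is $s_j\in[-\eps,\eps]$ such that
\[
y_j=q_j+s_jb\quad\text{satisfies}\quad\dist(y_j,Z)>r_0 .
\]
Set $\iota=i_j:=\sigma(y_j)$ on $[j\Delta,(j+1)\Delta)$.

As long as $|z(t)-z(j\Delta)|\le\eps$ on this step, we have $\dist(z(t),\Omega_{i_j})\le|z(t)-y_j|\le e_j+2\eps\le E_0$. Then \eqref{apriori}, \eqref{step}, and the Cauchy--Schwarz inequality give $|z(t)-z(j\Delta)|<r_0/2<\eps$. By continuity these bounds hold on the whole step, so $E((j+1)\Delta)\le E_0$.

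Let $\bar u_j$ be the mean of $u$ over the step, so that $|\bar u_j|\le2g/\sqrt\Delta$. Let $\bar x_j$ solve
\[
\dot{\bar x}_j=A_{i_j}\bar x_j+B_{i_j}\bar u_j,\qquad \bar x_j(j\Delta)=y_j .
\]
Since $|y_j|\le C_0+2$, the same continuity argument gives $|\bar x_j(t)-y_j|<r_0/2$ on the step. Define $q_{j+1}=\bar x_j((j+1)\Delta)-s_jb$. The inputs $u$ and $\bar u_j$ have the same integral over the step, and hence
\[
e_{j+1}\le e_j+L\Delta\sup|\bar x_j-z|\le e_j+L\Delta(e_j+\eps+r_0)\le(1+L\Delta)e_j+3L\Delta\eps .
\]
This proves \eqref{ind} for $j+1$.

Put $x_j^*=q_j+s_{j-1}b$. Then $x_0^*=x_0$ and $x_{j+1}^*=\bar x_j((j+1)\Delta)$. At time $j\Delta$, the reference path jumps along $b$ from $x_j^*$ to $y_j$. By \eqref{free}, its endpoint satisfies
\begin{equation}\label{end}
|x_J^*|\le|z(T)|+e_J+\eps\le C_0e^{-\lambda T}+gE_0+E_0\le(C_0+2)e^{-\lambda T}.
\end{equation}

\emph{Step 2: the input.} We realize each jump by a pulse. Define
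\[
\Theta_j(s)=\int_{s_{j-1}}^s\frac{d\theta}{\beta_{\sigma(q_j+\theta b)}},\qquad \alpha_j=\Theta_j(s_j),
\]
so that $|\alpha_j|\le2\eps/\beta_-$. For $0<\eta<\min\{1,\Delta\}$, to be fixed below, let
\[
v(t)=\begin{cases}\bar u_j+(\alpha_j/\eta)u_*,& j\Delta\le t<j\Delta+\eta,\\ \bar u_j,& j\Delta+\eta\le t<(j+1)\Delta .\end{cases}
\]
Then $\Var v\le\Lambda_2:=2J\big(2g/\sqrt\Delta+2\eps|u_*|/(\beta_-\eta)\big)$.

\emph{Step 3: the error made during a pulse.} Let $x$ be any $\eta$-solution from $x_0$ under $v$, and put $\ell_j=|x(j\Delta)-x_j^*|+\eta$. Thus $\ell_0\le2\eta$. On $[j\Delta,j\Delta+\eta]$ define
\[
\beta(t)=\sum_i\mu_i(t)\beta_i,\qquad s(t)=s_{j-1}+\frac{\alpha_j}{\eta}\int_{j\Delta}^t\beta(\theta)\,d\theta,\qquad \zeta=x-q_j-sb .
\]
Then $|s(t)|\le N$. The pulse cancels in the equation for $\zeta$, which leaves $|\dot\zeta|\le L(|\zeta|+2N+|\bar u_j|)+|w|$. By Gronwall's inequality, $|\zeta(t)|+\eta\le c\ell_j$, where $c\ge1$ does not depend on $\eta$, $j$, or $x$.

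Let $G=\{s\in[-N,N]:\dist(q_j+sb,Z)\le c\ell_j\}$, which has measure at most $\omega(c\ell_j)$. If $s(t)\notin G$, the closed ball of radius $c\ell_j$ about $q_j+s(t)b$ misses $Z$ and contains the ball of radius $\eta$ about $x(t)$. In that case $\beta(t)=\beta_{\sigma(q_j+s(t)b)}$.

Write $\hat s=s(j\Delta+\eta)$. If $\alpha_j=0$, then $\hat s=s_{j-1}=s_j$. Otherwise $t\mapsto s(t)$ is monotone and bi-Lipschitz, and a change of variable gives $\alpha_j=\int_{s_{j-1}}^{\hat s}ds/\beta(t(s))$. Outside $G$ this integrand equals that of $\Theta_j$. Therefore $|\Theta_j(\hat s)-\Theta_j(s_j)|\le\omega(c\ell_j)/\beta_-$. Since $\Theta_j'\ge1/\beta_+$ a.e., we get $|\hat s-s_j|\le(\beta_+/\beta_-)\omega(c\ell_j)$. In both cases,
\begin{equation}\label{landing}
|x-\bar x_j|(j\Delta+\eta)\le c\ell_j+\frac{\beta_+}{\beta_-}\omega(c\ell_j)+L\Big(N+\frac{2g}{\sqrt\Delta}\Big)\eta .
\end{equation}

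\emph{Step 4: propagation of the error.} After the pulse, and as long as $|x-\bar x_j|+\eta\le r_0/2$, the ball of radius $\eta$ about $x(t)$ lies within $r_0$ of $y_j$. Only mode $i_j$ is then active, so $\frac{d}{dt}(x-\bar x_j)=A_{i_j}(x-\bar x_j)+w$. Together with \eqref{landing} and $\eta\le\ell_j$, this gives
\[
|x(t)-\bar x_j(t)|+\eta\le\Psi(\ell_j),\qquad \Psi(\ell):=c'\big(\ell+\omega(c\ell)\big),
\]
where $c'\ge1$ does not depend on $\eta$, $j$, or $x$. By continuity, if $\Psi(\ell_j)<r_0/2$, this bound holds from $j\Delta+\eta$ up to $(j+1)\Delta$, and so $\ell_{j+1}\le\Psi(\ell_j)$.

The function $\Psi$ is nondecreasing, satisfies $\Psi(\ell)\ge\ell$, and tends to zero with $\ell$. Since $J$ was fixed before $\eta$, we can choose $\eta$ so that the $J$-th iterate of $\Psi$ at $2\eta$ is below $r_0/2$. By induction, $\ell_J<r_0/2\le e^{-\lambda T}$. With \eqref{end}, this gives $|x(T)|\le(C_0+3)e^{-\lambda T}$.
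\end{proof}

\begin{lemma}[limits of approximate solutions]\label{lem:limit}
Let $v\in L^1[0,T]$, and let $x_\nu$ be $\eta_\nu$-solutions under $v$, with $\eta_\nu\to0$ and $x_\nu(0)$ bounded. Then a subsequence converges uniformly to a Krasovskii solution under $v$.
\end{lemma}

\begin{proof}
We recall the standard argument. By \eqref{gron} and \eqref{weights}, the functions $x_\nu(t)-\int_0^tw_\nu$ are bounded and equicontinuous. Along a subsequence, $x_\nu\to x$ uniformly and the weights converge weakly-$*$ in $L^\infty$ to weights $\mu_i$. Passing to the limit in the integral form of \eqref{weights} gives $\dot x=\sum_i\mu_i(A_ix+B_iv)$. At each $t$ with $x(t)\notin\overline\Omega_i$, the $i$-th weight of $x_\nu$ is eventually zero. By dominated convergence, $\mu_i=0$ a.e.\ on the set of such $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\delta$ from Lemma~\ref{lem:contr}. If $d_k>\delta a_k$, then \eqref{crude} gives $a_{k+1}\le c_1(1+1/\delta)d_k$. Hence
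\[
a_1\le c_1(\Gamma_0+d_0),\qquad a_{k+1}\le\max\{e^{-\xi\tau}a_k,\ c_1(1+1/\delta)d_k\},\quad k\ge1 .
\]
Let $\Gamma(t)$ be the right side of \eqref{ISS} with $\rho=1$. Then $e^{\xi t}\Gamma(t)$ is nondecreasing, and $d_k\le e^{\xi\tau}\Gamma(t_{k+1})$. By induction, $a_k\le c_1(1+1/\delta)e^{\xi\tau}\Gamma(t_k)$ for $k\ge1$. Lemma~\ref{lem:growth} now gives $|X(t)|+|U(t)|\le c_3\Gamma(t)$ for all $t\ge0$ and some constant $c_3$. Finally, $\Gamma(\theta)\le e^{\xi D}\Gamma(t)$ for $\max\{0,t-D\}\le\theta\le t$, and $\|U_0\|_{L^2[-D,0]}\le e^{\xi D}\Gamma(t)$ for $t\le D$. Estimate \eqref{ISS} follows.

In the nominal case $\delta=0$ and $d=0$. The left side of \eqref{shift} vanishes, so Lemma~\ref{lem:growth} needs only the supremum bounds on the inputs. The proof of Lemma~\ref{lem:contr} applies with $\delta=\eta_1=\eta_2=0$, and gives $a_{k+1}\le e^{-\xi\tau}a_k$ for all $k\ge1$. We conclude as before.
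\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
If (i) holds, choose $\lambda\in(\xi,\lambda_0)$. Lemmas~\ref{lem:hold} and~\ref{lem:steer} and Theorem~\ref{thm:general} give (iii), with the predictor \eqref{pred}. Since \eqref{law} is causal, (iii) implies (ii).

Assume (ii) and fix $\xi<\lambda_0$. Given $z_0$ and a mode signal $\iota$, connect the controller to $\dot z=A_{\iota(t)}z+B_{\iota(t)}U(t-D)$, with $U_0=0$ and $Y=z$. The method of steps gives a unique solution, and $u(t)=U(t-D)$ depends only on the past of $\iota$. For every $\theta>0$, $z$ solves \eqref{pert} with $\tilde D\equiv D$ and $d(t)=E(t)+\theta$. Letting $\theta\to0$ in \eqref{ISS} gives
\[
|z(t)|+\|U\|_{L^2[t-D,t]}\le\rho e^{-\xi t}|z_0|+\rho E(t).
\]
Summing over windows of length $D$ yields \eqref{free} at rate $\xi$, with $C_0=1+\rho$ and $g(t)=(1+\rho)(1+t/D)$. This is (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gains}]
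Fix $\lambda<\lambda_0$ and use $u=K_{\iota(t)}z$. The second bound in \eqref{free} follows from the first after enlarging $g$, so we prove the first.

In case (a), if $\dist(z,\Omega_i)\le E$, the quadratic form in the hypothesis is at most a constant times $E(|z|+E)$ at $z$. Young's inequality gives $\frac{d}{dt}z^\top Pz\le-2\lambda z^\top Pz+cE(t)^2$ a.e., for some $c$, and the bound follows.

In case (b), choose $T$ with $Ce^{-\lambda_0T}<e^{-\lambda T}$. Apply Lemma~\ref{lem:limit} to the matrices $H_i$ with zero input, and use homogeneity. This gives $\eta>0$ such that $|z(t+T)|\le e^{-\lambda T}|z(t)|$ whenever $E(t+T)<\eta|z(t)|$. With $L_H=\max_i|H_i|$, we therefore always have
\[
|z(t+T)|\le\max\{e^{-\lambda T}|z(t)|,\ e^{L_HT}E(t+T)/\eta\}.
\]
Iterating, and using $|\dot z|\le L_H|z|$ between multiples of $T$, gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
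Take $h_R=0$, and let $\Pi_R=\Pi$ be the time-$D$ map of the unforced plant. In case (a), the nominal versions of Assumptions~\ref{as:H} and~\ref{as:S} are immediate. In case (b), homogeneity reduces both assumptions to $R=1$.

Suppose that Assumption~\ref{as:H} fails for some $\eps$. Then there are $\eta_\nu\to0$, unforced $\eta_\nu$-solutions $x_\nu$ from the unit ball, and points $y_\nu$, with $|y_\nu-x_\nu(1)|\le\eta_\nu$ and $|\Pi(y_\nu)-x_\nu(D+1)|>\eps$. By Lemma~\ref{lem:limit}, a subsequence of $x_\nu$ converges to a Krasovskii solution $x$. The same lemma and uniqueness show that $\Pi$ is continuous. Hence $\Pi(y_\nu)\to\Pi(x(1))=x(D+1)$, a contradiction.

For Assumption~\ref{as:S}, fix $T$ and $|x_0|\le1$, and let $v$ be the input in the hypothesis. By Lemma~\ref{lem:limit} there is $\theta>0$ such that all $2\theta$-solutions from $x_0$ under $v$ satisfy $|x(T)|\le2Ce^{-\lambda T}$. Choose a step function $v'$ with $L\int_0^T|v-v'|\le\theta$. Every $\theta$-solution under $v'$, from a point within $\theta$ of $x_0$, is such a $2\theta$-solution. Finitely many of these neighborhoods cover the unit ball. Take for $\eta$ the least of their radii, and for $\Lambda_2$ a bound on the variations of the corresponding step functions. Theorem~\ref{thm:general} now applies in both cases.
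\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Two-Mode System With a Quadratic Switching Rule}

The example of \cite[Section~IV]{KBB} is
\[
A_1=\begin{bmatrix}2.5&-1\\1.5&1.3\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad A_2=\begin{bmatrix}0.1&-3\\1.7&0.17\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},
\]
with $\Omega_1=\{\psi>0\}$, $\Omega_2=\{\psi\le0\}$, and $\psi(x)=1.1643x_1^2-3.37x_1x_2-0.6316x_2^2$. The function $\psi$ vanishes at a point $(1,x_2)$ with $0.32<x_2<0.33$, where $\nabla\psi\cdot B_1>0>\nabla\psi\cdot B_2$. Under a large positive constant input, one Carath\'eodory solution leaves this point into $\Omega_1$ and another into $\Omega_2$. Assumption~2.1 of \cite{KBB} therefore fails. (The simulation in \cite{KBB} adds a hysteresis band.)

Corollary~\ref{cor:general}(b) does apply. Under zero input, $x_1\dot x_2-x_2\dot x_1$ equals $1.5x_1^2-1.2x_1x_2+x_2^2$ in mode 1 and $1.7x_1^2+0.07x_1x_2+3x_2^2$ in mode 2. Both forms are positive definite. The polar angle of a nonzero Krasovskii solution thus increases at a rate bounded away from zero, so the switching lines are crossed at isolated times. Since also $|\dot x|\le L|x|$, unforced solutions are unique.

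Given $\lambda>0$, let $\varsigma=-1.5/(\lambda+1.3)\in(-1.16,0)$. Then $\psi(1,\varsigma)>0$. From $x_0\ne0$, apply zero input until the time $t_0$ at which the solution reaches the line $x_2=\varsigma x_1$. This time is bounded independently of $x_0$. Afterwards apply the open-loop input
\[
v(t)=(\varsigma-\lambda-2.5)\,x_1(t_0)\,e^{-\lambda(t-t_0)}.
\]
Then $x(t)=e^{-\lambda(t-t_0)}x(t_0)$ is a solution. It stays in the open set $\Omega_1$, so it is the only one. Hence this plant is robustly stabilizable for every delay and at every rate.

\subsection{Neither Part of Assumption~\ref{as:G} Can Be Dropped}

Long delays are known to reduce the tolerance of predictor feedback to multiplicative uncertainty; see \cite[Example~2.3]{KKd}. In the following plants, the switching surface itself produces such an uncertainty.

\begin{proposition}\label{prop:limits}
Each of the following single-input plants has a conic polyhedral partition and a quadratic Lyapunov function common to all $A_i+B_iK$, for some $K$. In particular, its delay-free version is stabilizable with switching errors at some rate. For $D>\ln8$, no causal controller robustly stabilizes any of them.
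\begin{enumerate}
\item[(a)] A planar plant that satisfies Assumption~\ref{as:G}(a) and both assumptions of \cite{KBB}.
\item[(b)] All plants in a nonempty open set of data $(A_i,B_i)$, on a fixed partition of $\R^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the grid of times $T_k=k(D-\ln2)$ and $T_k+\ln2$, for $k\ge0$. Call $a:[0,\infty)\to\{0,1\}$ admissible if it is right-continuous and jumps only on the grid. Fix a causal controller, $U_0=0$, and $Y=X$. For each plant we exhibit closed-loop solutions, indexed by the admissible $a$, such that $X|_{[0,t]}$ depends only on $a|_{[0,t)}$ and the first component satisfies
\begin{equation}\label{scalar}
\dot x=a(t)x+U(t-D),\qquad x(0)=1 .
\end{equation}
They will all solve \eqref{pert} with the same initial state and the same, arbitrarily small, constant $d$.

(a) Let $A_1=\mathrm{diag}(0,-1)$ on $\{x_2\le0\}$ and $A_2=\mathrm{diag}(1,-1)$ on $\{x_2>0\}$, with $B_1=B_2=(1,0)^\top$. The sign of $x_2$ is constant along unperturbed solutions, so there is no switching and Assumption~2.1 of \cite{KBB} holds. Assumption~2.2 of \cite{KBB} holds with $K=(-2,0)$ and $P_i=Q_i=I$. For $\theta>0$, let $X_2(t)=\theta a(t)\min\{1,\dist(t,\text{grid})\}$. This function is produced by an additive disturbance of size at most $2\theta$ in the second equation. The first component then obeys \eqref{scalar}.

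(b) Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Partition $\R^3$ into $64$ wedges with common edge $\R\mathbf e_1$. Let $A_i\mathbf e_2=-\mathbf e_2$ and $A_i\mathbf e_3=-\mathbf e_3$, and let $(A_i\mathbf e_1,B_i)\in\R^6$ run over the vertices of
\[
[-1,2]\times[-1,1]^2\times[\tfrac12,2]\times[-1,1]^2 .
\]
With $K=(-6,0,0)$ and $P=\mathrm{diag}(50,1,1)$,
\[
x^\top P(A_i+B_iK)x\le-50x_1^2+7|x_1|(|x_2|+|x_3|)-x_2^2-x_3^2\le-\tfrac12|x|^2 .
\]
The points $(0,\mathbf e_1)$ and $(\mathbf e_1,\mathbf e_1)$ are interior to the convex hull of the $(A_i\mathbf e_1,B_i)$. This fact and the strict Lyapunov inequality persist under small changes of all data. Hence $X=x\mathbf e_1$, with $x$ as in \eqref{scalar}, is a Krasovskii solution.

It remains to show that the family \eqref{scalar} is not uniformly bounded, which contradicts \eqref{ISS}. We claim that for each $k$ there are two admissible signals, equal on $[0,T_k)$, whose solutions differ by at least $(e^D/8)^k$ at time $T_k+\ln2$. For $k=0$ take $a=0$ and $a=1$, which give the values $1$ and $2$.

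Suppose that the claim holds for $k$. By causality, all continuations of the two signals produce the same delayed input up to time $T_k+D=T_{k+1}+\ln2$. Continue both with $a=1$ until $T_{k+1}$. This multiplies the difference of the solutions by $e^{D-2\ln2}=e^D/4$. Next, continue each signal in two ways, with $a=1$ and with $a=0$, for a time $\ln2$. The endpoints of the two continuations of one signal differ by $x(T_{k+1})+\chi$, where $\chi$ depends only on the common input. For one of the two signals, this number is in modulus at least half the difference between the two values of $x(T_{k+1})$. Its two continuations prove the claim for $k+1$. Since $e^D>8$, the family is unbounded.
\end{proof}

\begin{remark}
In plant (a), replace the input vector by $(1,\vartheta)^\top$ with $\vartheta\ne0$. Assumption~\ref{as:G} then holds with $\varphi=x_2$. The matrices $A_i+B_iK$ are lower triangular with negative diagonal, so Corollary~\ref{cor:gains}(a) applies with a diagonal $P$. Thus every delay can be robustly compensated when $\vartheta\ne0$, and no delay above $\ln8$ can when $\vartheta=0$. The plants in (b) show that, when the input direction switches, the equivalence is not even generically true.
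\end{remark}

\section{Conclusions and Future Works}\label{sec:concl}

For plants with a mode-independent input direction and non-degenerate algebraic switching surfaces, an input delay affects neither robust exponential stabilizability nor the supremal decay rate, even if solutions are not unique. For general input matrices we obtained sufficient conditions that cover the setting and the example of \cite{KBB}, and we showed that delay-free stabilizability alone is not enough.

These are existence results. The holding input and the pulses can be large, the period $\tau$ can be long, and we have not estimated the overshoot $\rho$ or the margin $\delta$, both of which depend on $D$. Designs with moderate transients remain to be found. It is also open which two-mode plants with different input directions can be robustly stabilized under every delay.

\end{document}
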